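# A short proof of global convergence for a Hager–Zhang type projection scheme for Lipschitz monotone equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Halilu et al. (2025) introduced a Hager–Zhang type projection scheme for nonlinear equations with a convex constraint. Their main theorem states that the residual norms have lower limit zero when the mapping is monotone, is Lipschitz continuous, and has a feasible zero. This paper gives a short, direct proof under the same assumptions. One matrix formula controls the search direction, and one fixed step-size passes the line search at every iteration. Each iteration therefore lowers the squared distance to a solution by at least a fixed multiple of the squared residual, and summation gives the theorem. The proof uses no eigenvalues, boundedness lemmas, subsequences or arguments by contradiction. It also shows that the residuals are square summable.

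**Keywords:** nonlinear monotone equations; convex constraint; Hager–Zhang method; projection method; global convergence

**Mathematics Subject Classification:** 65K05, 90C30

## 1. Introduction

Constrained monotone equations arise in equilibrium models and in sparse signal recovery. Given a nonempty closed convex set $\mathcal B\subseteq\mathbb R^n$, the problem is to find $\bar a$ with

$$F(\bar a)=0,\qquad \bar a\in\mathcal B, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is monotone, that is,

$$(F(a)-F(b))^T(a-b)\ge0,\qquad\forall a,b\in\mathbb R^n. \tag{1.2}$$

Many derivative-free methods for (1.1) combine the hyperplane projection of Solodov and Svaiter [1] with a conjugate gradient direction. The direction of Hager and Zhang (HZ) [2] was adapted in this way by Xiao and Zhu [3], and later by Waziri et al. [4]. Recently, Halilu et al. [5] proposed a scaled HZ-type scheme, called NHZIS. Their main result [5, Theorem 4.3] is that its iterates satisfy

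$$\liminf_{k\to\infty}\|F(a_k)\|=0, \tag{1.3}$$

provided that $F$ is monotone and Lipschitz continuous and (1.1) has a solution.

General frameworks for such methods were developed by Gonçalves and Menezes [6] and by Ou and Li [7]. Jin et al. [8] gave a self-contained analysis of a framework with Anderson acceleration, and Hamiss et al. [9] analyzed two spectral schemes, one of HZ type. The convergence proofs in [5, 8, 9] share one plan. They first show that the trial steps tend to zero, and then examine the last step rejected by the line search to obtain (1.3).

A more direct plan is classical for projection and contraction methods, as in Solodov and Tseng [10] and He [11]. There one shows that the squared distance to a solution drops by a multiple of the squared residual. Wang and Xia [12] recently followed this plan for a method without line search for absolute value equations.

This paper shows that the direct plan applies to NHZIS under exactly the assumptions of [5], and that it needs only one short lemma. The outcome is $\sum_k\|F(a_k)\|^2<\infty$, which contains (1.3). The closest earlier estimates are those used in [8, Section 4] to obtain a rate under an error bound, after convergence has been proved separately. The individual estimates below are of familiar kinds. The contribution is an arrangement of them that makes the separate convergence argument unnecessary.

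Section 2 fixes the notation. Section 3 recalls the scheme and bounds its direction, and Section 4 proves the theorem. Section 5 compares the proof with earlier ones, and Section 6 concludes.

## 2. Preliminaries

We write $F_k=F(a_k)$. The symbol $\|\cdot\|$ denotes both the Euclidean norm and the induced matrix norm, so that $\|A^T\|=\|A\|$ and $\|uv^T\|=\|u\|\|v\|$. The mapping $F$ is $L$-Lipschitz if

$$\|F(a)-F(b)\|\le L\|a-b\|,\qquad\forall a,b\in\mathbb R^n. \tag{2.1}$$

Let $P_{\mathcal B}[a]$ be the point of $\mathcal B$ nearest to $a$. The only property of it that we use is the standard inequality

$$\|P_{\mathcal B}[a]-b\|\le\|a-b\|,\qquad\forall a\in\mathbb R^n,\ b\in\mathcal B. \tag{2.2}$$

## 3. The modified HZ-type scheme

Fix $\varsigma>0$ and $\gamma>\frac14$. The first direction in [5] is $d_0=-F_0$. For $k\ge1$, let $\vartheta_{k-1}$ be the previous trial point and, omitting the index $k-1$ on the left, put

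$$s=\vartheta_{k-1}-a_{k-1},\qquad \bar y=F(\vartheta_{k-1})-F(a_{k-1})+\varsigma s.$$

The direction and its parameter [5, (3.4) and (3.18)] are

$$d_k=-\theta_kF_k+\theta_k\frac{F_k^T\bar y}{s^T\bar y}\,s-\gamma\theta_k\frac{\|\bar y\|^2F_k^Ts}{(s^T\bar y)^2}\,s,
\qquad
\theta_k=\frac{2(s^T\bar y)^2}{(s^T\bar y)^2+\gamma\|\bar y\|^2\|s\|^2}. \tag{3.1}$$

**Lemma 3.1.** *Let $F$ be monotone and $L$-Lipschitz. If $k=0$, or if $k\ge1$ and $\vartheta_{k-1}\ne a_{k-1}$, then $d_k$ is well defined and*

$$-F_k^Td_k\ge\psi\|F_k\|^2,\qquad \psi\|F_k\|\le\|d_k\|\le4\|F_k\|, \tag{3.2}$$

*where*

$$\psi=\frac{1-\frac1{4\gamma}}{1+\gamma(1+L/\varsigma)^2}\in(0,1).$$

*Proof.* The case $k=0$ is immediate. For $k\ge1$, (1.2) and (2.1) give $s^T\bar y\ge\varsigma\|s\|^2>0$ and $\|\bar y\|\le(L+\varsigma)\|s\|$. Hence the matrix $Q=\bar ys^T/(s^T\bar y)$ satisfies $\|Q\|\le1+L/\varsigma$, and (3.1) reads

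$$d_k=-\theta_k\,(I-Q^T+\gamma Q^TQ)F_k,\qquad\theta_k=\frac2{1+\gamma\|Q\|^2}. \tag{3.3}$$

Completing the square gives

$$-F_k^Td_k=\theta_k\left[\Big(1-\frac1{4\gamma}\Big)\|F_k\|^2+\gamma\Big\|QF_k-\frac{F_k}{2\gamma}\Big\|^2\right]\ge\psi\|F_k\|^2,$$

so $\|d_k\|\ge\psi\|F_k\|$ by the Cauchy–Schwarz inequality. Finally, $\|Q\|\le1+\frac14\|Q\|^2\le1+\gamma\|Q\|^2$, and therefore

$$\|d_k\|\le2\,\frac{1+\|Q\|+\gamma\|Q\|^2}{1+\gamma\|Q\|^2}\,\|F_k\|\le4\|F_k\|.\qquad\square$$

The scheme is stated next. In [5] it is also required that $\gamma<2$ and $\varepsilon>0$. We do not need the first restriction, and we allow $\varepsilon=0$ so that infinite runs are covered.

**Algorithm 1** (NHZIS [5]).

**Step 0.** Choose $a_0\in\mathcal B$, $\varepsilon\ge0$, $\varsigma,\mu>0$, $\gamma>\frac14$, $\beta,\rho\in(0,1)$ and $\bar\phi\in(0,2)$. Put $k=0$ and $d_0=-F_0$.

**Step 1.** If $\|F_k\|\le\varepsilon$, stop.

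**Step 2.** Let $\sigma_k$ be the largest $\sigma\in\{\beta,\beta\rho,\beta\rho^2,\dots\}$ with

$$-F(a_k+\sigma d_k)^Td_k\ge\mu\sigma\|d_k\|^2, \tag{3.4}$$

and put $\vartheta_k=a_k+\sigma_kd_k$.

**Step 3.** If $\|F(\vartheta_k)\|\le\varepsilon$, stop. Otherwise put

$$a_{k+1}=P_{\mathcal B}\big[a_k-\bar\phi\varphi_kF(\vartheta_k)\big],\qquad\varphi_k=\frac{F(\vartheta_k)^T(a_k-\vartheta_k)}{\|F(\vartheta_k)\|^2}.$$

**Step 4.** Compute $d_{k+1}$ from (3.1), increase $k$ by one, and return to Step 1.

## 4. Analysis of global convergence

Throughout this section $F$ is monotone. The remaining assumptions are those of [5]:

**(i).** Problem (1.1) has a solution.

**(ii).** $F$ is $L$-Lipschitz for some $L>0$.

**Theorem 4.1.** *Let $F$ be monotone and let Assumptions (i) and (ii) hold. Then Algorithm 1 is well defined. There is a constant $c>0$, depending only on $L,\varsigma,\mu,\gamma,\beta,\rho,\bar\phi$, such that*

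$$\|a_{k+1}-\bar a\|^2\le\|a_k-\bar a\|^2-c\|F_k\|^2 \tag{4.1}$$

*for every solution $\bar a$ of (1.1), whenever $a_{k+1}$ is generated. If the algorithm does not stop, then*

$$\sum_{k=0}^\infty\|F(a_k)\|^2\le\frac{\|a_0-\bar a\|^2}{c},\qquad\text{and hence}\qquad\lim_{k\to\infty}\|F(a_k)\|=0. \tag{4.2}$$

*Proof.* Fix, independently of $k$, one number $\tau\in\{\beta,\beta\rho,\beta\rho^2,\dots\}$ with $16(L+\mu)\tau\le\psi$. Consider an iteration $k$ that reaches Step 2, so that $F_k\ne0$. If $k\ge1$, assume inductively that $\vartheta_{k-1}\ne a_{k-1}$. Then Lemma 3.1 applies.

By (2.1) and (3.2),

$$-F(a_k+\tau d_k)^Td_k\ge\psi\|F_k\|^2-L\tau\|d_k\|^2\ge\Big(\frac\psi{16}-L\tau\Big)\|d_k\|^2\ge\mu\tau\|d_k\|^2.$$

Thus $\tau$ satisfies (3.4), so $\sigma_k$ exists and $\tau\le\sigma_k<1$.

Put $w=F(\vartheta_k)$ and $h=w^T(a_k-\vartheta_k)$. By (3.4), (2.1) and (3.2),

$$h\ge\mu\sigma_k^2\|d_k\|^2\ge\mu\tau^2\psi^2\|F_k\|^2,\qquad\|w\|\le\|F_k\|+L\|d_k\|\le(1+4L)\|F_k\|. \tag{4.3}$$

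In particular $h>0$, so $w\ne0$ and $\vartheta_k\ne a_k$. This closes the induction and shows that every step is well defined.

Suppose that $a_{k+1}$ is generated. Since $F(\bar a)=0$, monotonicity gives $w^T(\vartheta_k-\bar a)\ge0$, that is, $w^T(a_k-\bar a)\ge h$. Using (2.2) and $\varphi_k=h/\|w\|^2>0$, we obtain

$$\|a_{k+1}-\bar a\|^2\le\|a_k-\bar a-\bar\phi\varphi_kw\|^2\le\|a_k-\bar a\|^2-\bar\phi(2-\bar\phi)\frac{h^2}{\|w\|^2}. \tag{4.4}$$

Substituting (4.3) gives (4.1) with

$$c=\bar\phi(2-\bar\phi)\left(\frac{\mu\tau^2\psi^2}{1+4L}\right)^2.$$

Summing (4.1) over $k$ gives (4.2). $\square$

This completes the proof of [5, Theorem 4.3]. Two further conclusions follow from (4.1) by standard arguments.

**Corollary 4.2.** *Let the hypotheses of Theorem 4.1 hold, and let $\bar a$ solve (1.1).*

*(a) If $\varepsilon>0$, Algorithm 1 stops after at most $\|a_0-\bar a\|^2/(c\varepsilon^2)$ completed iterations.*

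*(b) If $\varepsilon=0$, it either stops at a solution of (1.1) or generates a sequence that converges to one.*

*Proof.* (a) Every completed iteration has $\|F_k\|>\varepsilon$. By (4.1), it lowers $\|a_k-\bar a\|^2$ by more than $c\varepsilon^2$.

(b) We showed that $F(\vartheta_k)\ne0$. The algorithm can therefore stop only in Step 1, where $a_k\in\mathcal B$ and $F_k=0$. If it does not stop, $\{a_k\}$ is bounded by (4.1) and has a cluster point $a^*\in\mathcal B$. Continuity and (4.2) give $F(a^*)=0$. By (4.1) with $\bar a=a^*$, the sequence $\|a_k-a^*\|$ is nonincreasing. A subsequence of it tends to zero, so $a_k\to a^*$. $\square$

## 5. Comparison with earlier proofs and discussion

Table 1 compares the proof of Theorem 4.1 with the original proof and with the general argument in [8, Lemma 4.2 and Theorem 4.1]. The parts of [8] that concern acceleration are left out.

**Table 1.** Ingredients of the three convergence proofs, in the present notation.

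| Task | Halilu et al. [5] | Jin et al. [8] | This paper |
|---|---|---|---|
| Bounds on $d_k$ | Descent by eigenvalues and by direct calculation; separate norm bound | Assumed, to be checked for each scheme | Read from (3.3) |
| Line search | Termination by contradiction; then the last rejected step | Limit of rejected steps along a subsequence | One fixed step always passes |
| Sequences first shown to be bounded | $a_k$, $F_k$, $\vartheta_k$, $F(\vartheta_k)$, $d_k$ | $a_k$, $d_k$, $\vartheta_k$, $F(\vartheta_k)$ | None |
| Proof that $\sigma_kd_k\to0$ | Needed | Needed | Not needed |
| Conclusion | Contradiction | Compactness and contradiction | Summation |

The main saving comes from the second estimate in (4.3). Both earlier convergence proofs bound the denominator in (4.4) by a constant. This requires the boundedness arguments and yields $\sum_k\|\sigma_kd_k\|^4<\infty$, from which the statement about residuals must still be extracted. Bounding the denominator in terms of the current residual removes both tasks. The argument of [8] has the advantage of needing only continuity and monotonicity of $F$ once the direction bounds are assumed. For NHZIS, Lipschitz continuity is already used to prove those bounds.

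The borrowed ingredients are as follows.

- Inequality (4.4) is the relaxed form of the projection estimate of Solodov and Svaiter [1].
- The completed square in Lemma 3.1 is the descent argument of Hager and Zhang [2], also used in [5]. Here it is written with the rank-one matrix familiar from the BFGS update.
- The acceptance of all sufficiently small steps under a Lipschitz condition goes back to Armijo [13]. A uniform step-size bound for the present class of methods is stated in [8, Lemma 4.3].
- The rate analysis in [8, (24)–(26)] combines that step-size bound with (4.4). It estimates $\|F(\vartheta_k)\|$ by the distance from $a_k$ to the solution set, whereas (4.3) estimates it by $\|F_k\|$.

Two details of [5] deserve comment. First, its descent lemma is stated for a constant parameter $\theta_k=\bar\theta$, while the algorithm uses the variable parameter in (3.1). A descent constant independent of $k$ then calls for a positive lower bound on $\theta_k$, but [5] records only an upper bound. Formula (3.3) supplies $\theta_k\ge2/(1+\gamma(1+L/\varsigma)^2)$.

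Second, [5, (3.10)] also mentions the direction obtained by replacing the matrix in (3.3) with its symmetric part. This replacement preserves the quadratic form and does not increase the norm. Lemma 3.1, Theorem 4.1 and Corollary 4.2 therefore hold for that direction as well.

## 6. Concluding remarks

For a monotone, Lipschitz continuous mapping with a zero in $\mathcal B$, global convergence of NHZIS follows from the one-step inequality (4.1). The proof covers all parameter values admitted in [5], and also $\gamma\ge2$. The same inequality gives convergence of the iterates and an $O(\varepsilon^{-2})$ bound on the number of iterations. The constant $c$ was chosen to keep the proof short and is not claimed to be sharp.
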